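# ℓ1-penalized linear estimation with an unknown weight matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a noisy, possibly inconsistent linear system whose residual is measured in the norm of $C^{-1}$. The second-moment matrix $C\succ0$ is seen only through $N$ i.i.d. vectors of length at most $F$, independent of the noisy system. Given a confidence level $\delta$, a bound on the noise, and $N\gtrsim\ln(1/\delta)$, we construct a Lasso-type estimator whose oracle inequality has leading constant
$$\sqrt{1+O\!\left(\frac{F^2\ln(1/\delta)}{N\lambda_{\min}(C)}\right)}.$$
This constant does not depend on the dimension, and the estimator does not know $\lambda_{\min}(C)$. A two-dimensional example shows that only the numerical factor inside the $O(\cdot)$ can be improved. As an application, we determine the sample complexity of minimizing the off-policy projected Bellman error from i.i.d. transitions with $d$ features. For bounded data, a minimizer in the unit $\ell_1$-ball, and small target error $\varepsilon$, it is of order $(d+\ln\frac1\delta)/\varepsilon^2+\ln\frac1\delta/(\lambda_{\min}(C)\,\varepsilon)$.

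## 1 Introduction

We begin with the problem and the bound of Ávila Pires (2011) that we improve (Section 1.1). Section 1.2 describes our results and how they are obtained.

### 1.1 Problem statement

Let $\hat A,\hat b$ be noisy versions of an unknown $A\in\mathbb R^{q\times d}$ and $b\in\mathbb R^q$. Write $\|v\|_M^2=v^\top Mv$. For $C\succ0$, the loss of $\theta\in\mathbb R^d$ is
$$L(\theta)\doteq\|A\theta-b\|_{C^{-1}}.$$
Let $\theta^*$ be a minimizer of least $\ell_1$-norm, $L^*\doteq L(\theta^*)$ and $\nu\doteq\lambda_{\min}(C)$. The system is *consistent* if $L^*=0$.

The main bound of Ávila Pires (2011, Corollary 2.2.3) assumes that the weight $M=C^{-1}$ is given. Ávila Pires and Szepesvári (2012, Theorem 3.4) sharpened it to
$$L(\hat\theta)\le\inf_\theta\big\{L(\theta)+2\sigma\|\theta\|_1+2\sigma_b\big\},\tag{1.1}$$
where $\sigma,\sigma_b$ are high-probability bounds on the weighted errors of $\hat A,\hat b$.

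In the motivating applications, $C$ is an unknown feature covariance. Both works then substitute a fixed weight such as $M=I$. This multiplies $L(\theta)$ by $\sqrt{\lambda_{\max}(C)/\nu}$ and the remainder by $\nu^{-1/2}$, so for inconsistent systems the bound on $L(\hat\theta)-L^*$ no longer tends to zero. The first open question of Ávila Pires (2011) asks how to choose $M$, and whether it can be random. We study this question in the following model.

**Assumption 1.1.1.** $C=C_0+\mathbb E[\varphi\varphi^\top]$, where $C_0\succeq0$ is known and $\|\varphi\|_2\le F$ almost surely for a known $F$. We observe $N$ i.i.d. copies of $\varphi$, independent of $(\hat A,\hat b)$.

The case $F=0$ is the original problem with a known weight.

### 1.2 Goals and contributions

#### 1.2.1 Bounds

Theorem 2.2.3 states that, under Assumption 1.1.1 and for $N\gtrsim\ln(1/\delta)$, with high probability
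$$L(\hat\theta)\le\sqrt{1+\frac{cF^2\ln(7/\delta)}{N\nu}}\;\inf_\theta\big\{L(\theta)+8\sigma\|\theta\|_1+2\sigma_b\big\},$$
where $c$ is a numerical constant. For $F=0$ this is (1.1) up to the factor in front of $\sigma$. For $F>0$ the leading constant tends to one at rate $1/N$, and the bound remains valid when $N\nu$ is small. Theorem 2.4.1 shows that this constant is optimal up to the value of $c$.

The table gives the resulting number of i.i.d. transitions that guarantee excess projected Bellman error $\varepsilon$. It takes $\delta$ fixed, all range constants equal to one, and $\|\theta^*\|_1\le1$.

| | General systems | Consistent systems |
|---|---|---|
| Ávila Pires (2011) and Ávila Pires and Szepesvári (2012), with $M=I$ | no guarantee | $1/(\nu\varepsilon^2)$ or more |
| This paper | $d/\varepsilon^2+1/(\nu\varepsilon)$ | $d/\varepsilon^2+\sqrt{d/\nu}\,/\varepsilon$ |

Here $\nu\le1/d$ necessarily, and $\nu$ may be far smaller. Both entries of the last row are optimal in the off-policy setting when $d\ge2$, $\nu\le1/(2d)$ and $\varepsilon\le1/(15\sqrt d)$. Like (1.1), our bounds are for an estimator that takes $\delta$ as input.

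#### 1.2.2 Analysis

We keep the division into a deterministic and a stochastic step used by Ávila Pires (2011). The usual way to handle an estimated weight is to show that it is accurate in all directions. That costs a factor $\ln q$, and it fails outright in regimes covered by our theorem (Remark 3.2.2).

Instead, the deterministic step shows that the estimated matrix only has to be accurate on one vector, the dual solution, and that this error enters squared. The dual solution depends on the sample, so the stochastic step controls it by a leave-one-out argument. A model selection step turns the resulting moment bound into a high-probability bound.

### 1.3 Organization

Section 2 states the core results, and Section 3 applies them to reinforcement learning and reviews related work. Section 4 lists open questions. Computation is discussed in Appendix A, and the proofs are in Appendix B.

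## 2 Core results

The following quantities are used throughout.

**Definition 2.0.1.** For $0<\delta<1$, let $\tau\doteq\ln(7/\delta)$ and $k\doteq\lceil16\tau\rceil$, and suppose $N\ge2k$. Let
$$m\doteq\Big\lfloor\frac N{2k}\Big\rfloor,\qquad\mu\doteq\frac{100F^2}{m},\qquad S\doteq C+\mu I,\qquad L_S(\theta)\doteq\|A\theta-b\|_{S^{-1}},$$
$$\Delta_A\doteq\max_{j\le d}\|(\hat A-A)e_j\|_{S^{-1}},\qquad\Delta_b\doteq\|\hat b-b\|_{S^{-1}}.$$

Since $S\succeq C$, these errors are at most the corresponding errors of Ávila Pires (2011) for $M=C^{-1}$.

### 2.1 Deterministic analysis

If $\hat b=0$, our estimator is $\hat\theta=0$. Assume from now on that $\hat b\ne0$. For $\lambda>0$ and $G\succ0$, let $(s,u)$ solve the convex program
$$\min_{s>0,\;u\in\mathbb R^d}\ \tfrac12\|s\hat b-\hat Au\|_{G^{-1}}^2+\lambda\|u\|_1-\ln s,\tag{2.1}$$
taking the solution of least Euclidean norm, and set
$$\hat\theta_G\doteq u/s,\qquad w(G)\doteq G^{-1}(s\hat b-\hat Au).$$
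Städler, Bühlmann and van de Geer (2010) introduced this parametrization for regression with unknown noise variance. We use it because its dual solution $w(G)$ is both normalized and stable.

**Lemma 2.1.1.** *Program (2.1) has a solution, and $\|w(G)\|_G\le1$. For all $G,G'\succ0$,*
$$\big\langle w(G)-w(G'),\;Gw(G)-G'w(G')\big\rangle\le0.\tag{2.2}$$

We measure the quality of $G$ by its error on this one vector:
$$\zeta(G)\doteq\|(G-S)w(G)\|_{S^{-1}}.$$

**Lemma 2.1.2.** *Both $\|w(G)\|_S$ and $\|Gw(G)\|_{S^{-1}}$ are at most $1+\zeta(G)$. If $\Delta_A\le\sigma$, $\lambda=4\sigma$ and $\zeta(G)\le3$, then for every $\theta$,*
$$L_S(\hat\theta_G)\le\Big(1+\frac{\zeta(G)^2}2\Big)\big(L_S(\theta)+8\sigma\|\theta\|_1+2\Delta_b\big).$$

### 2.2 Stochastic analysis

Form $2k$ disjoint blocks of $m$ copies of $\varphi$. For $j\le2k$, let
$$G_j\doteq C_0+\mu I+\frac1m\sum_{i\in\text{block }j}\varphi_i\varphi_i^\top,$$
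so that $\mathbb EG_j=S$.

#### 2.2.1 A single block

The next lemma is the technical core of the paper. It is stated in coordinates in which $S=I$, and it uses only property (2.2) of the dual solution.

**Lemma 2.2.1.** *Let $H=D+\sum_{i=1}^mx_ix_i^\top$, where $D\succ0$ is deterministic, the $x_i$ are i.i.d., and $\mathbb EH=I$. Suppose that almost surely*
$$x_i^\top D^{-1}x_i\le\tfrac1{100},\qquad\|x_i\|_2^2\le\eta\le\tfrac1{100}.$$
*Then $\mathbb EH^{-1}\preceq(1+2\eta)I$. Moreover, every map $w$ from positive-definite matrices to $\mathbb R^q$ that satisfies (2.2) and $\|w(I)\|_2\le1$ obeys*
$$\mathbb E\|(H-I)w(H)\|_2^2\le26\eta.$$

For a fixed unit vector in place of $w(H)$, a variance computation gives the bound $\eta$. So the dependence of $w(H)$ on the sample costs only a constant factor, even when $H$ is far from $I$ in operator norm.

#### 2.2.2 Model selection

The first $k$ blocks produce candidates, and the other $k$ validate them. Validating the losses would require estimating them to second order. We validate the dual solutions instead, for which accuracy up to a constant factor is enough. For $j,l\le k$, let
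$$Y_{jl}\doteq\|(G_j-G_{k+l})\,w(G_j)\|_{G_{k+l}^{-1}}.$$
Let $Y_j$ be the $\lceil k/2\rceil$-th smallest of $Y_{j1},\dots,Y_{jk}$. Our estimator is
$$\hat\theta\doteq\hat\theta_{G_{\hat\jmath}},\qquad\hat\jmath\in\arg\min_{j\le k}Y_j.$$

**Lemma 2.2.2.** *Under Assumption 1.1.1, let $\eta\doteq\mu/(100(\nu+\mu))$. Conditionally on $(\hat A,\hat b)$, with probability at least $1-\delta$, we have $\zeta(G_{\hat\jmath})\le29\sqrt\eta$.*

Combining this with Lemma 2.1.2 gives the main result.

**Theorem 2.2.3** (Oracle inequality with an unknown weight). *Let Assumption 1.1.1 hold, let $N\ge2k$ and $\sigma>0$, and take $\lambda=4\sigma$. With probability at least $1-\delta-\mathbb P(\Delta_A>\sigma)$,*
$$L(\hat\theta)\le K\inf_{\theta\in\mathbb R^d}\big\{L(\theta)+8\sigma\|\theta\|_1+2\Delta_b\big\},\qquad K\doteq\sqrt{1+\frac{cF^2\tau}{N\nu}},$$
*where $c=2\cdot10^5$.*

We have not optimized $c$. The theorem places no restriction on how $(\hat A,\hat b)$ is generated, beyond its independence from the copies of $\varphi$.

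### 2.3 Independent, identically-distributed sampling analysis

We now let the system and the weight come from the same source.

**Assumption 2.3.1.** The triples $(\varphi_i,\psi_i,r_i)\in\mathbb R^q\times\mathbb R^d\times\mathbb R$ are i.i.d., with
$$A=\mathbb E[\varphi\psi^\top],\qquad b=\mathbb E[\varphi r],\qquad C=\mathbb E[\varphi\varphi^\top]\succ0.$$
Almost surely, $\|\varphi\|_2\le F$, $\|\psi\|_\infty\le F'$ and $|r|\le R$, for positive constants $F,F',R$.

Given $2n$ triples, let $\hat A,\hat b$ be the empirical averages over the first half, and use the second half for the weight. Thus $N=n$ and $C_0=0$. Let $\bar q\doteq\max\{q,\ln^2(d+1)\}$, which equals $d$ when $q=d$.

**Corollary 2.3.2.** *Under Assumption 2.3.1, let $n\ge2k$ and $\sigma=4F'\sqrt{(\bar q+\tau)/n}$. With probability at least $1-2\delta$,*
$$L(\hat\theta)\le\sqrt{1+\frac{cF^2\tau}{n\nu}}\;\inf_\theta\Big\{L(\theta)+\big(32F'\|\theta\|_1+8R\big)\sqrt{\frac{\bar q+\tau}n}\Big\}.$$

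The eigenvalue $\nu$ appears only through the product $n\nu$ in the leading constant.

### 2.4 Lower bounds

Let $\mathcal P(d,\nu)$ be the set of distributions that satisfy Assumption 2.3.1 with $q=d$, $F=F'=R=1$, $\lambda_{\min}(C)\ge\nu$ and $\|\theta^*\|_1\le1$.

**Theorem 2.4.1.** *Let $d\ge2$, $0<\nu\le1/(2d)$ and $t>0$. Let $\hat\theta$ be any estimator based on $n$ triples.*

*(a) If $n\ge5t$, there are two distributions in $\mathcal P(d,\nu)$ with the same $(A,b)$ such that, under one of them, with probability at least $e^{-t}/4$,*
$$L(\hat\theta)\ge\max\Big\{\frac14,\ \sqrt{1+\frac t{16n\nu}}\;L^*\Big\}.$$

*(b) Let $J$ be an integer with $1\le J\le d/2$, and let*
$$0<a\le\min\Big\{\frac1J,\ \sqrt{\frac tn}+\frac t{2n\sqrt\nu}\Big\}.$$
*Under some distribution in $\mathcal P(d,\nu)$ with $L^*=0$, with probability at least $e^{-t}/8$,*
$$L(\hat\theta)\ge\frac a4\sqrt{\lceil Je^{-t}/8\rceil}.$$

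In part (a) the estimator may be given $(A,b)$ exactly, and the remainder in Theorem 2.2.3 can then be made arbitrarily small. Take $d=2$ and $t=\ln\frac1{9\delta}$, and rescale $\varphi$. It follows that, for $\delta\le1/100$, $\nu\le F^2/4$ and $N\ge2k$, no estimator improves on our $K^2-1$ by more than a numerical factor in the worst case.

## 3 Applications to reinforcement learning

### 3.1 Formulation

Let $\gamma\in(0,1)$ be a discount factor. A transition consists of the features $\varphi\in\mathbb R^d$ of a sampled state-action pair, a reward $r$, and the features $\varphi'$ of the next pair under the evaluated policy. With $\psi=\varphi-\gamma\varphi'$, the loss $L$ of Section 2.3 is the projected Bellman error (Antos et al., 2008). Off-policy, the system may be inconsistent and $A$ may be singular. Corollary 2.3.2 allows both.

The lower bounds also apply here, because their distributions share a finite support. Make each support point $(\varphi,\psi,r)$ a state with features $\varphi$. From it, move with reward $r$ to an absorbing state with features $(\varphi-\psi)/\gamma$. Only the sampling distribution then varies between instances. As in Assumption 4.1.1 of Ávila Pires (2011), the range conditions constrain $\varphi$ and $\psi$, not $\varphi'$ itself.

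### 3.2 Consequences

Define the sample complexity of a class as the least $n$ for which some estimator achieves $L(\hat\theta)-L^*\le\varepsilon$ with probability at least $1-\delta$, under every distribution in the class.

**Corollary 3.2.1.** *Let $d\ge2$, $0<\nu\le1/(2d)$, $0<\varepsilon\le1/(15\sqrt d)$ and $0<\delta\le1/100$. Up to numerical factors, the sample complexity of $\mathcal P(d,\nu)$ is*
$$\frac{d+\ln(1/\delta)}{\varepsilon^2}+\frac{\ln(1/\delta)}{\nu\varepsilon}.$$
*For the consistent systems in $\mathcal P(d,\nu)$ and $\delta=1/100$, it is*
$$\frac d{\varepsilon^2}+\frac1\varepsilon\sqrt{\frac d\nu}.$$

For small $\nu$, a consistent system can therefore be solved with far fewer than the $1/\nu$ samples needed, in the worst case, to estimate $C$ within a constant factor.

**Remark 3.2.2** (the empirical pseudo-inverse). Ávila Pires (2011) also asks whether one should use $M=\hat C^+$, where $\hat C$ is the empirical covariance. This choice can fail where Theorem 2.2.3 succeeds.

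Let $\varphi$ be uniform on $e_1,\dots,e_q$, so that $C=I/q$. Let $b=e_1$, let $A$ have column space $\{v:\sum_iv_i=0\}$, and suppose both are known. Then $L^*=1$. If $Z\ge1$ coordinates are never observed, every minimizer of $\|A\theta-b\|_{\hat C^+}$ puts the whole residual on them, so its loss is at least $\sqrt{q/Z}$.

For $N=\lceil\frac12q\ln q\rceil$ we have $\mathbb EZ\le\sqrt q$, and the coupon collector's problem gives $\mathbb P(Z\ge1)\to1$ as $q\to\infty$. The loss is thus at least $q^{1/4}/2$ with probability at least $3/4-o(1)$. For fixed $\delta$, our leading constant on this instance is $1+O(1/\ln q)$.

### 3.3 Related work

The closest work is that of Ávila Pires and Szepesvári (2012), who bound the effect of a mismatched weight by a condition number. Their bound can be combined with the matrix Chernoff inequality (Tropp, 2012). For $F=1$ and $N\nu\gtrsim\ln(q/\delta)$, this gives the leading constant
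$$1+O\Big(\sqrt{\ln(q/\delta)/(N\nu)}\Big).$$
Theorem 2.2.3 squares the excess over one, removes $q$, and drops the condition on $N\nu$. Regularized covariance comparisons, such as Lemma 14 of Zanette and Wainwright (2022), need no such condition. However, they hold only up to constant factors and involve the logarithm of the dimension.

Antos et al. (2008) treat the off-policy case, with an excess loss of order $n^{-1/4}$ as restated by Ávila Pires and Szepesvári (2012). Perdomo et al. (2022) and Amortila et al. (2026) analyze least-squares temporal difference learning when the value function is realizable, so that the system is consistent. Appendix E of the latter minimizes the residual weighted by $\hat C^{-1}$, under a sample size condition that depends on $1/\nu$. In econometrics, Hall and Inoue (2003) describe the asymptotic effect of an estimated weight on misspecified moment estimators. We know of no earlier matching finite-sample bounds for the leading constant.

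Several ideas in our proofs come from elsewhere.

- Ávila Pires (2011, Remark 3.2.3) suggested a shifted covariance estimate built from independent data.
- The second-order effect of a wrong weight is familiar from the Kantorovich inequality.
- Mourtada and Rosasco (2022) replace matrix concentration by exchangeability in ridge regression. Their Lemma 2 is a trace analogue of Step 1 in our proof of Lemma 2.2.1. The bias of an inverted sample covariance is also studied by Dereziński et al. (2021) and Niu et al. (2025).
- Our Step 4 adapts the second-moment expansions of algorithmic stability (Bousquet and Elisseeff, 2002).
- Boosting confidence with medians is standard (Hsu and Sabato, 2016), and hiding rare atoms to prove lower bounds goes back to Bahadur and Savage (1956).

## 4 Conclusion

With a bounded, independent sample for the weight matrix, the oracle inequality for $\ell_1$-penalized linear estimation holds with a leading constant $K$ such that $K^2-1$ is of order $F^2\ln(1/\delta)/(N\nu)$. In general this order cannot be improved.

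### 4.1 Future work

Our results leave the following questions open.

1. What is the sample complexity when $\varepsilon\gg1/\sqrt d$, where our dimension-dependent lower bound does not apply?
2. For consistent systems, how do $d$ and $\ln(1/\delta)$ interact in the term that depends on $\nu$? Our bounds match there only for fixed $\delta$.
3. Does Lemma 2.2.1 have an analogue for a single Markov trajectory?

## Appendix A: Algorithmic considerations

Computing $\hat\theta$ takes $k=O(\ln(1/\delta))$ convex programs in $d+1$ variables, $2k$ factorizations of $q\times q$ matrices, and $k^2$ scores. Our analysis assumes that the programs are solved exactly.

At the optimal $s$, the vector $\hat\theta_G$ minimizes $\|\hat A\theta-\hat b\|_{G^{-1}}^2+(2\lambda/s)\|\theta\|_1$. Each candidate is therefore a Lasso solution of the form studied by Ávila Pires (2011), with weight $G^{-1}$ and a data-dependent penalty level.

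## Appendix B: Proofs

An unmarked norm is Euclidean.

### B.1 Deterministic analysis

**Proof of Lemma 2.1.1.** Since $\hat b\ne0$, the function $\|s\hat b-\hat Au\|_{G^{-1}}+\|u\|_1$ is a norm of $(s,u)$. So the first two terms of (2.1) grow at least linearly at infinity. The objective also diverges as $s\to0$, and hence a minimizer exists.

With $w=w(G)$, the optimality conditions are $\hat b^\top w=1/s$ and $\hat A^\top w\in\lambda\,\partial\|u\|_1$. They give
$$\hat b^\top w=\frac1s,\qquad\|\hat A^\top w\|_\infty\le\lambda,\qquad\|w\|_G^2=w^\top(s\hat b-\hat Au)=1-\lambda\|u\|_1\le1.\tag{B.1}$$
Let primes denote the same quantities for $G'$. The left side of (2.2) equals
$$(s-s')\Big(\frac1s-\frac1{s'}\Big)-\langle\hat A^\top w-\hat A^\top w',\,u-u'\rangle.$$
The first term is nonpositive. The inner product is nonnegative because subdifferentials are monotone. □

**Proof of Lemma 2.1.2.** Write $w=w(G)$, $\zeta=\zeta(G)$, and
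$$\alpha=\|w\|_S,\qquad\beta=\|Gw\|_{S^{-1}},\qquad\varrho=\|w\|_G^2\le1.$$
We have
$$\alpha^2=\varrho-w^\top(G-S)w\le1+\alpha\zeta,\qquad\beta^2=\varrho+(Gw)^\top S^{-1}(G-S)w\le1+\beta\zeta.$$
Hence $\alpha,\beta\le1+\zeta$. Expanding $\zeta^2$ gives $\zeta^2=\alpha^2+\beta^2-2\varrho$, and so
$$\alpha\beta\le\varrho+\zeta^2/2.\tag{B.2}$$

Let $\hat L(\theta)=\|\hat A\theta-\hat b\|_{S^{-1}}$. The triangle inequality gives $|\hat L(\theta)-L_S(\theta)|\le\sigma\|\theta\|_1+\Delta_b$ for every $\theta$. By the definition of $w$ and by (B.1), $\hat L(\hat\theta_G)=\beta/s$ and $\|\hat\theta_G\|_1=(1-\varrho)/(4\sigma s)$. Therefore
$$L_S(\hat\theta_G)\le\frac Bs+\Delta_b,\qquad B\doteq\beta+\frac{1-\varrho}4.$$
Again by (B.1), for every $\theta$,
$$\frac1s=w^\top(\hat b-\hat A\theta)+w^\top\hat A\theta\le\alpha\hat L(\theta)+4\sigma\|\theta\|_1.$$

Let $\kappa=1+\zeta^2/2$. Since $\alpha\le4$, (B.2) gives $B\alpha\le\alpha\beta+1-\varrho\le\kappa$. Also $4B\le5+4\zeta\le7\kappa$. Thus
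$$L_S(\hat\theta_G)\le\kappa\big(L_S(\theta)+\sigma\|\theta\|_1+\Delta_b\big)+7\kappa\sigma\|\theta\|_1+\Delta_b,$$
and the claim follows because $\kappa\ge1$. □

### B.2 Stochastic analysis

#### B.2.1 A single block

**Proof of Lemma 2.2.1.** Property (2.2) implies $\|w(G)-w(G')\|_G\le\|(G-G')w(G')\|_{G^{-1}}$, so $w$ is continuous. The matrices at which we evaluate it lie in a compact set of positive-definite matrices, so all moments below are finite.

Let $\ell=1/100$, $\Gamma=I-D=m\,\mathbb E[x_1x_1^\top]$ and $H_i=H-x_ix_i^\top$. Note that $0\preceq\Gamma\preceq I$ and $x_ix_i^\top\preceq\ell D$. Write
$$w=w(H),\quad w_*=w(I),\quad v=w-w_*,\quad v_i=w(H_i)-w_*,\quad g_i=v_i-v.$$
The pair $(H_i,v_i)$ is independent of $x_i$. Define
$$U^2=\mathbb E\|v\|_H^2,\qquad T^2=\sum_i\mathbb E\|g_i\|_{H_i}^2,\qquad V=1.01\sqrt\eta.$$

*Step 1: a crude bound on inverses.* Let $X=\Gamma/(m(1+\ell))$. For a deterministic $B\succeq D$, the Sherman–Morrison formula gives
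$$\mathbb E(B+x_ix_i^\top)^{-1}\preceq B^{-1}-B^{-1}XB^{-1}\preceq(B+X)^{-1}.$$
Applying this conditionally to $x_1,\dots,x_m$ in turn yields
$$\mathbb EH^{-1}\preceq\big(D+\Gamma/(1+\ell)\big)^{-1}\preceq(1+\ell)I.$$
Since $H\preceq(1+\ell)H_i$, we obtain
$$\mathbb EH_i^{-1}\preceq1.01^2\,I.\tag{B.3}$$

*Step 2: removing one observation.* Let $\ell_i=x_i^\top H_i^{-1}x_i\le\ell$. Property (2.2) for $H_i$ and $H$ reads $\|g_i\|_{H_i}^2\le(x_i^\top g_i)(x_i^\top w)$. By Cauchy–Schwarz,
$$\|g_i\|_{H_i}\le\sqrt{\ell_i}\,|x_i^\top w|.$$
By (B.3), $\mathbb E[\ell_i\mid x_i]\le V^2$. We also have $\sum_i\mathbb E(x_i^\top w_*)^2\le1$ and $\sum_i(x_i^\top v)^2\le\|v\|_H^2$. Splitting $w=w_*+v$ and using Minkowski's inequality gives
$$T\le V+U/10.\tag{B.4}$$

*Step 3: distance to $w_*$.* Let $y_i=(x_ix_i^\top-\Gamma/m)w_*$. These vectors are independent and centered, their sum is $(H-I)w_*$, and
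$$\sum_i\mathbb E\|y_i\|^2\le\sum_i\mathbb E\big[\|x_i\|^2(x_i^\top w_*)^2\big]\le\eta.\tag{B.5}$$
Property (2.2) for $H$ and $I$ reads $\|v\|_H^2\le-\sum_iv^\top y_i$. Since $v=v_i-g_i$ and $\mathbb E[v_i^\top y_i]=0$,
$$U^2\le\sum_i\mathbb E[g_i^\top y_i]\le T\Big(\sum_i\mathbb E\|y_i\|_{H_i^{-1}}^2\Big)^{1/2}\le TV.$$
The last step uses (B.3), (B.5) and the independence of $y_i$ and $H_i$. With (B.4), this gives $U^2\le V^2+UV/10$. Hence $U\le1.1V$, and
$$U,\,T\le1.2\sqrt\eta.\tag{B.6}$$

For a unit vector $z$, the map $H\mapsto H^{-1}z$ satisfies the hypotheses of the lemma. For this map, $U^2=z^\top(\mathbb EH^{-1}-I)z$. So (B.6) proves that $\mathbb EH^{-1}\preceq(1+2\eta)I$.

*Step 4: the main estimate.* Decompose
$$(H-I)w=\sum_iy_i-\Gamma v+\sum_ix_i(x_i^\top v).\tag{B.7}$$
We bound the root mean square of each term. For the first, (B.5) gives $\sqrt\eta$.

For the second, $\|\Gamma v\|\le\|v\|_\Gamma\le\|v_1\|_\Gamma+\|g_1\|_\Gamma$. By independence and symmetry,
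$$\mathbb E\|v_1\|_\Gamma^2=\sum_i\mathbb E(x_i^\top v_i)^2\le(U+T/10)^2,$$
where we used $v_i=v+g_i$ and $(x_i^\top g_i)^2\le\ell\|g_i\|_{H_i}^2$. Since $\Gamma\preceq m\ell H_1$, we also have $\mathbb E\|g_1\|_\Gamma^2\le\ell T^2$. The second term thus contributes at most $U+T/5\le1.44\sqrt\eta$.

For the third term, expand the squared norm. The diagonal part has mean at most $\eta U^2$. For $i\ne j$, write
$$x_i^\top v=f_{ij}-h_{ij},\qquad f_{ij}=x_i^\top v_j,\qquad h_{ij}=x_i^\top g_j,$$
and note that $f_{ij}$ does not depend on $x_j$. Since $\sum_{i:\,i\ne j}x_ix_i^\top\preceq H_j$, we have $\sum_{i\ne j}\mathbb Eh_{ij}^2\le T^2$. By Minkowski's inequality,
$$Q\doteq\Big(\frac1m\sum_{i\ne j}\mathbb Ef_{ij}^2\Big)^{1/2}\le U+T.$$
The off-diagonal part is
$$\sum_{i\ne j}\mathbb E\big[x_i^\top x_j\,(f_{ij}-h_{ij})(f_{ji}-h_{ji})\big],$$
and it contains three kinds of terms.

- *Terms with $f_{ij}f_{ji}$.* Condition on all vectors except $x_i,x_j$, and write $\mathbb E'$ for the conditional expectation. Then $x_if_{ij}$ and $x_jf_{ji}$ are i.i.d., so the term has conditional mean $\|\mathbb E'[x_if_{ij}]\|^2$. By Cauchy–Schwarz and $\mathbb E[x_ix_i^\top]\preceq I/m$, this is at most $\mathbb E'f_{ij}^2/m$. These terms sum to at most $Q^2$.
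- *Mixed terms.* Integrating over $x_j$ gives $\mathbb E[(x_i^\top x_j)^2f_{ij}^2]\le(\eta/m)\,\mathbb Ef_{ij}^2$. By Cauchy–Schwarz, the mixed terms sum to at most $2\sqrt\eta\,QT$.
- *Terms with $h_{ij}h_{ji}$.* Since $|x_i^\top x_j|\le\eta$, they sum to at most $\eta T^2$.

The third term of (B.7) therefore has mean square at most $\eta U^2+(Q+\sqrt\eta\,T)^2$. Its root mean square is at most $1.1(U+T)\le2.64\sqrt\eta$. The three contributions add up to $5.08\sqrt\eta$, and $5.08^2<26$. □

#### B.2.2 Model selection

**Proof of Lemma 2.2.2.** If $F=0$, then every $G_j$ equals $S$ and the claim is immediate. Otherwise, set
$$x_i=S^{-1/2}\varphi_i/\sqrt m,\qquad D=S^{-1/2}(C_0+\mu I)S^{-1/2}.$$
Then $x_i^\top D^{-1}x_i\le F^2/(m\mu)=1/100$ and $\|x_i\|^2\le F^2/(m(\nu+\mu))=\eta$. By Lemma 2.1.1, the map $H\mapsto S^{1/2}w(S^{1/2}HS^{1/2})$ satisfies the hypotheses of Lemma 2.2.1. With $\zeta_j=\zeta(G_j)$, we conclude that $\mathbb E\zeta_j^2\le26\eta$.

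Call $j$ *good* if $\zeta_j\le6\sqrt\eta$. By Markov's inequality and independence, a good index exists except with probability $(26/36)^k\le e^{-k/8}$.

Now condition on the first $k$ blocks and fix $j,l$. Put
$$w=S^{1/2}w(G_j),\qquad z=S^{-1/2}G_jw(G_j),\qquad H=S^{-1/2}G_{k+l}S^{-1/2}.$$
Then $\|z-w\|=\zeta_j$ and $Y_{jl}=\|z-Hw\|_{H^{-1}}$. By Lemma 2.1.2, $\|z\|,\|w\|\le1+\zeta_j$.

*Good candidates have small scores.* By Lemma 2.2.1,
$$\mathbb EY_{jl}^2=z^\top\mathbb E[H^{-1}]z-2z^\top w+\|w\|^2\le\zeta_j^2+2\eta(1+\zeta_j)^2.$$
If $j$ is good, then $\zeta_j\le0.6$ and the right side is at most $42\eta$. So $Y_{jl}\le13\sqrt\eta$ with probability at least $3/4$.

*Small scores certify small errors.* Suppose $\zeta_j>0$, and let $e=(z-w)/\zeta_j$. The variables $e^\top(H-I)w$ and $e^\top(H-I)e$ are centered, with variances at most $\eta\|w\|^2$ and $\eta$. By Chebyshev's inequality, with probability at least $1-\frac15-\frac1{100}>\frac34$,
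$$|e^\top(H-I)w|\le\sqrt{5\eta}\,(1+\zeta_j)\qquad\text{and}\qquad e^\top He\le2.$$
On this event,
$$\zeta_j-\sqrt{5\eta}\,(1+\zeta_j)\le e^\top(z-Hw)\le\|e\|_HY_{jl}\le\sqrt2\,Y_{jl}.$$
Since $\eta\le1/100$, this implies $\zeta_j\le2Y_{jl}+3\sqrt\eta$. The same inequality is trivial when $\zeta_j=0$.

*Medians.* For fixed $j$, the $Y_{jl}$ are conditionally independent. By Hoeffding's inequality, each of the two statements above holds for more than $k/2$ values of $l$, and hence for $Y_j$, except with probability $e^{-k/8}$. We apply the first statement to the first good index $j_0$, and the second to every $j$. The total failure probability is at most
$$(k+2)e^{-k/8}\le7e^{-k/16}\le\delta.$$
Outside the failure event,
$$\zeta_{\hat\jmath}\le2Y_{\hat\jmath}+3\sqrt\eta\le2Y_{j_0}+3\sqrt\eta\le29\sqrt\eta.\qquad□$$

**Proof of Theorem 2.2.3.** Let $y=\mu/\nu$. Since $C\preceq S\preceq(1+y)C$, we have
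$$L_S\le L\le\sqrt{1+y}\,L_S.$$
The bounds $m\ge N/(4k)$ and $k\le17\tau$ give $28y\le cF^2\tau/(N\nu)$. So it suffices to prove the theorem with $K$ replaced by $\sqrt{1+28y}$.

If $\hat b=0$, then $L_S(\hat\theta)=\Delta_b$ and the claim holds. Otherwise, suppose that $\Delta_A\le\sigma$ and that the event of Lemma 2.2.2 occurs. Then $\zeta=\zeta(G_{\hat\jmath})\le2.9$, and $\zeta^2/2\le4.21\,y/(1+y)$. Lemma 2.1.2 gives the oracle inequality for $L$ with leading constant
$$\sqrt{1+y}\,\Big(1+\frac{4.21\,y}{1+y}\Big)=\frac{1+5.21\,y}{\sqrt{1+y}}\le\sqrt{1+5.21^2\,y}\le\sqrt{1+28y},$$
where the first inequality is Cauchy–Schwarz. □

#### B.2.3 Independent, identically-distributed sampling analysis

We use the following form of the inequality of Bousquet (2002). Let $X_1,\dots,X_n$ be i.i.d. centered vectors with $\|X_i\|\le B$ and $\mathbb E(e^\top X_i)^2\le1$ for every unit vector $e$. Let $Z=\|\sum_iX_i\|$. Then, with probability at least $1-e^{-t}$,
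$$Z\le\mathbb EZ+\sqrt{2t(n+2B\,\mathbb EZ)}+\frac{Bt}3\le2\,\mathbb EZ+\sqrt{2tn}+\frac{4Bt}3.$$

**Proof of Corollary 2.3.2.** Let $f$ be one of the $d+1$ variables $\psi_1/F',\dots,\psi_d/F',r/R$, where the subscripts denote coordinates. Let $X$ be the centered version of $S^{-1/2}\varphi f$. Since $|f|\le1$ and $S\succeq C$, the variance condition holds and $\mathbb EZ\le\sqrt{nq}$. We can take
$$B=\frac{2F}{\sqrt\mu}=\frac{\sqrt m}5\le\frac15\sqrt{\frac n{2k}}.$$

Let $t=\ln((d+1)/\delta)$, so that $t\le\sqrt{\bar q}+\tau$. With probability at least $1-\delta$, for all $d+1$ choices of $f$,
$$\frac Z{\sqrt n}\le2\sqrt q+\sqrt{2t}+\frac t{5\sqrt k}\le2\sqrt{\bar q}+\sqrt{2(\bar q+\tau)}+\frac{\sqrt{\bar q}+\sqrt\tau}{20}\le4\sqrt{\bar q+\tau}.$$
On this event, $\Delta_A\le\sigma$ and $\Delta_b\le4R\sqrt{(\bar q+\tau)/n}$. The result follows from Theorem 2.2.3. □

### B.3 Lower bounds

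We use Le Cam's inequality (Tsybakov, 2009, Chapter 2). Suppose two distributions have Hellinger affinity $\int\sqrt{dP\,dP'}=1-x$, with $x\le1/2$. Then the two error probabilities of any test based on $n$ draws sum to at least
$$\tfrac12(1-x)^{2n}\ge\tfrac12e^{-4nx}.\tag{B.8}$$

**Proof of Theorem 2.4.1.** *The base distribution.* Fix $1\le J\le d/2$ and $0<a\le1/J$. Label the first $2J$ coordinates of $\varphi$ by pairs $(j,+)$ and $(j,-)$, for $j\le J$. The base distribution has three parts.

- With probability $1/2$, draw $\xi$ uniformly from $\{\pm1\}^d$ and set
$$\varphi=\sqrt\nu\,\xi,\qquad\psi_j=\frac{\xi_{j,+}+\xi_{j,-}}2\quad(j\le J),\qquad r=\frac a2\sum_{j\le J}(\xi_{j,+}-\xi_{j,-}).$$
The other coordinates of $\psi$ are zero.
- Each of the $2d$ atoms $(\varphi,\psi,r)=(e_i,0,\pm1)$ has probability $p_0=\nu/4$.
- The remaining mass, which is at least $1/4$, is placed at $(0,0,0)$.

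The range conditions hold, and $C=\nu I$. The residual is
$$(A\theta-b)_{j,\pm}=\frac{\sqrt\nu}4(\theta_j\mp a),$$
with all other coordinates equal to zero.

To *raise* an atom means to increase its probability to $p_1=(\sqrt{p_0}+h)^2$. The difference $p_1-p_0=h\sqrt\nu+h^2$ is taken from $(0,0,0)$. Raising keeps $C$ diagonal with $C\succeq\nu I$. We will use that $\sqrt\nu\le1/2$.

*Part (a).* Take $J=a=1$ and $h^2=t/(8n)\le1/40$. For $\omega=\pm1$, obtain $P_\omega$ by raising both atoms with $\varphi=e_{1,-\omega}$. The mass required is $2(h\sqrt\nu+h^2)<1/4$.

The two rewards cancel, so $A$ and $b$ are unchanged. The diagonal entry of $C$ at $(1,-\omega)$ becomes $\nu'=2(p_0+p_1)$. With $\kappa=\nu/\nu'\le1$,
$$16L(\theta)^2=(\theta_1-\omega)^2+\kappa(\theta_1+\omega)^2.$$
The minimum is $4\kappa/(1+\kappa)$, attained with $|\theta_1|\le1$. Hence $P_\omega\in\mathcal P(d,\nu)$.

If $\omega\theta_1\le0$, then $16L(\theta)^2\ge1+\kappa$. In that case $L(\theta)\ge1/4$, and
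$$\frac{L(\theta)^2}{(L^*)^2}\ge\frac{(1+\kappa)^2}{4\kappa}=1+\frac{(\nu'-\nu)^2}{4\nu\nu'}\ge1+\frac{h^2}{2\nu}=1+\frac t{16n\nu}.$$
Here we used $(\nu'-\nu)^2=4h^2(\sqrt{p_0}+\sqrt{p_1})^2\ge2h^2\nu'$.

The distributions $P_{+1}$ and $P_{-1}$ differ by exchanging $p_0$ and $p_1$ on four atoms, so their affinity is $1-2h^2$. By (B.8), for some $\omega$ the event $\omega\hat\theta_1\le0$ has $P_\omega$-probability at least $e^{-t}/4$.

*Part (b).* Define $h>0$ by $a=2(h+h^2/\sqrt\nu)$. The assumptions on $a$ give $h^2\le t/(4n)$ and $h\le1/2$. For $\omega\in\{\pm1\}^J$, obtain $P_\omega$ by raising the atom $(e_{j,-\omega_j},0,\omega_j)$ for each $j$. The mass required is $Ja\sqrt\nu/2\le1/4$.

This adds $\omega_ja\sqrt\nu/2$ to $b_{j,-\omega_j}$. Both residual coordinates of pair $j$ then equal $\frac{\sqrt\nu}4(\theta_j-\omega_ja)$. So the system is consistent, $\|\theta^*\|_1=Ja\le1$, and $P_\omega\in\mathcal P(d,\nu)$. The diagonal entry of $C$ at $(j,\omega_j)$ is still $\nu$, and therefore
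$$L(\hat\theta)^2\ge\frac{a^2}{16}\,W,\qquad W\doteq\#\{j\le J:\omega_j\hat\theta_j\le0\}.$$

If $\omega$ and $\omega'$ differ in one coordinate, the affinity of $P_\omega$ and $P_{\omega'}$ is $1-h^2$. Draw $\omega$ uniformly and apply (B.8) to each coordinate, as in Assouad's lemma. This gives $\mathbb EW\ge Je^{-t}/4$. Since $W\le J$, we get $\mathbb P(W\ge Je^{-t}/8)\ge e^{-t}/8$. The same holds under $P_\omega$ for some fixed $\omega$, and $W$ is an integer, which proves the claim. □

**Proof of Corollary 3.2.1.** *Upper bounds.* We have
$$L^*\le L(0)=\sup_{w\ne0}\frac{\mathbb E[w^\top\varphi\,r]}{\|w\|_C}\le1.$$
Apply Corollary 2.3.2 with $\delta/2$ in place of $\delta$ and with $\theta=\theta^*$. It gives
$$L(\hat\theta)-L^*\le(K-1)L^*+40K\sqrt{\frac{d+\tau}n},\qquad K^2\le1+\frac{c\tau}{n\nu}.$$
If $n$ is a large enough multiple of the first expression in the corollary, then $K\le1+\varepsilon/2$ and the last term is at most $\varepsilon/2$. If $L^*=0$ and $\delta=1/100$, the right side is $O\big(\sqrt{d/n}+\sqrt{d/\nu}/n\big)$, which gives the second expression.

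*Lower bounds.* Suppose an estimator succeeds with $n$ triples. Apply Theorem 2.4.1(b) with $t=1$, $J=\lfloor d/2\rfloor$ and $a=20\varepsilon/\sqrt J\le1/J$. Its conclusion would give $L(\hat\theta)>\varepsilon$ with probability greater than $1/100$. So the other condition on $a$ must fail, which forces
$$n>\frac J{400\varepsilon^2}\qquad\text{and}\qquad n>\frac1{40\varepsilon}\sqrt{\frac J\nu}.$$
These instances are consistent, so this proves the lower bound for consistent systems.

Now let $t=\ln\frac1{9\delta}$. Then $t\ge\frac12\ln\frac1\delta$ and $e^{-t}/8>\delta$. The same argument with $J=1$ and $a=5\varepsilon$ gives $n>t/(25\varepsilon^2)\ge5t$.

Part (a) therefore applies. Put $y=t/(16n\nu)$. With probability greater than $\delta$,
$$L(\hat\theta)-L^*\ge\tfrac14\big(1-(1+y)^{-1/2}\big)\ge\tfrac1{16}\min\{1,y\}.$$
Since $\varepsilon<1/16$, success requires $n\ge t/(256\,\nu\varepsilon)$. Together with the bounds $n>J/(400\varepsilon^2)$ and $n>t/(25\varepsilon^2)$, this proves the lower bound for $\mathcal P(d,\nu)$. □
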